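# Multiplier bounds, support identification and convergence rates for an inexact augmented Lagrangian method in zero norm based image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Li, Yao, Ma and Bao solved the $\ell_0+\ell_2$ analysis model by an inexact augmented Lagrangian method. They proved that some subsequence tends to a local minimizer, provided that the transform is a tight frame and the primal and dual iterates are bounded. We analyze their method for an arbitrary transform and a convex, lower bounded fidelity with Lipschitz gradient. We show that the multipliers are automatically bounded. If the proximal alternating inner solver is run with summable errors, the support changes only finitely often, even when the penalty parameter diverges. The whole primal–dual sequence then converges, and its primal limit is a local minimizer, under a condition on the data that holds for every tight frame and for every least squares fidelity. In these two cases, relative stopping tests keep the penalty bounded and give R-linear convergence in the total number of inner and outer steps.

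**Keywords:** L0 optimization, analysis model, augmented Lagrangian method, products of projections, linear convergence

## 1. Introduction

Image smoothing and computed tomography (CT) both call for regularizers that remove oscillations and retain edges. Counting the nonzero gradient or wavelet frame coefficients of an image serves this purpose well [1–3]. To suppress the isolated artifacts that such a count leaves behind, Song *et al* [4] added a quadratic term and considered

$$\min_{u\in\mathbb R^n}F(u)=f(u)+\lambda\|Wu\|_0+\frac\beta2\|Wu\|^2, \tag{1}$$

where $\lambda,\beta>0$, $W\in\mathbb R^{m\times n}$, and $f$ is a smooth convex fidelity. Their algorithm combines the augmented Lagrangian framework of Chen *et al* [5] with a proximal alternating inner solver. Their main result [4, theorems 3.4 and 3.6] assumes that the primal and dual iterates are bounded. It gives one accumulation point that is a KKT point, and a local minimizer if $W$ is a tight frame.

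The difficulty is that two-dimensional gradients and redundant frames are not surjective, so stationarity does not control the part of the multiplier in $\ker W^\top$. Stronger results for related methods usually exclude this case. Full row rank is assumed by Li and Pong [6], by Zhang *et al* [7] for the zero-one loss, and by Bian *et al* [8] for the $\ell_0$ penalty with a nonsmooth loss.

The closest work is that of Ren and Xiao [9], who treat (1) with a least squares fidelity and a different multiplier update. They obtain linear convergence when $W$ has full row rank. For general $W$ they show that accumulation points are KKT points, assuming that the iterates are bounded and that the entries of $|Wu^k|$ avoid a certain interval.

The general theory does not settle the question either. It gives stationarity of accumulation points under asymptotic regularity [10], and local rates under second order conditions with a locally unique multiplier [11]. Kanzow and Krüger [12] bound the multipliers of a safeguarded method for locally Lipschitz regularizers, and show that their bound can fail for a discontinuous one.

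In this paper we keep the iteration of [4]. We assume neither surjectivity of $W$ nor a Kurdyka–Łojasiewicz inequality. For convex, lower bounded $f$ with Lipschitz gradient, our contributions are as follows.

- For every $W$ and every inner solver that meets the stopping test, the multipliers are bounded and every accumulation point is a local minimizer (theorem 3.2).
- With the inner solver of [4] and summable inner errors, the support is eventually constant, whether or not the penalty is bounded (theorem 3.4). The whole primal–dual sequence converges under condition (H1) below (theorem 3.5). This condition holds if $W$ is injective, or $f$ is strongly convex, or $f$ is a least squares term.
- In these three cases, relative stopping tests make the penalty eventually constant, and the convergence is R-linear with every inner sweep counted (theorem 3.6).

The first result rests on the observation that each multiplier update is an affine projection, which brings in a theorem of Meshulam [13]. The second uses a contraction estimate that remains valid while the support changes.

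Section 2 describes the method and the assumptions. Section 3 contains the convergence analysis, section 4 gives examples that delimit the results, and section 5 concludes.

## 2. The approach

Throughout, $W$ is arbitrary, and $f$ is convex and bounded below with Lipschitz gradient. After adding a constant, we assume $f\ge0$. Unless marked otherwise, norms are Euclidean or spectral. Put

$$x=(u,y),\qquad h(x)=f(u)+\tfrac\beta2\|y\|^2,\qquad Bx=Wu-y.$$

Then (1) is equivalent to

$$\min_x\ h(x)+\lambda\|y\|_0\quad\text{s.t.}\quad Bx=0. \tag{2}$$

If $\ell$ is a Lipschitz constant of $\nabla h$, we have the standard inequalities

$$\|\nabla h(x)\|^2\le2\ell h(x),\qquad \|\nabla h(x)-\nabla h(x')\|^2\le\ell\langle\nabla h(x)-\nabla h(x'),x-x'\rangle. \tag{3}$$

**Definition 2.1.** For $S\subseteq\{1,\dots,m\}$, let $\Pi_S$ and $P_S$ be the orthogonal projections onto

$$X_S=\{(u,y):\operatorname{supp}y\subseteq S\}\qquad\text{and}\qquad N_S=\{z\in\mathbb R^m:W^\top z=0,\ z_S=0\}.$$

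We have $N_S=\ker(\Pi_SB^\top)=(BX_S)^\perp$, and there are finitely many sets $S$. Hence there is $\kappa>0$, depending only on $W$, such that for all $S$, $x\in X_S$ and $z$,

$$P_SBx=0,\qquad \|z-P_Sz\|^2\le\kappa^2\|\Pi_SB^\top z\|^2=\kappa^2\big(\|W^\top z\|^2+\|z_S\|^2\big). \tag{4}$$

The limiting subdifferential of $\|\cdot\|_0$ at $y$ consists of the vectors that vanish on $\operatorname{supp}y$ [4, lemma 3.5]. The KKT system of (2) therefore takes the following form.

**Definition 2.2.** We call $(x,z)$ a *KKT pair* if, for some $S$,

$$x\in X_S,\qquad Bx=0,\qquad \Pi_S(\nabla h(x)+B^\top z)=0. \tag{5}$$

In that case (5) also holds with $S=\operatorname{supp}y$.

### 2.1. The inexact augmented Lagrangian method

The augmented Lagrangian of (2) and its stationarity residual are

$$L_\rho(x,z)=h(x)+\lambda\|y\|_0+\frac\rho2\Big\|Bx+\frac z\rho\Big\|^2-\frac{\|z\|^2}{2\rho}, \tag{6}$$

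$$R_\rho(x,z)=\operatorname{dist}(0,\partial_xL_\rho(x,z))=\big\|\Pi_{\operatorname{supp}y}\big(\nabla h(x)+B^\top(z+\rho Bx)\big)\big\|. \tag{7}$$

**Algorithm 1** ([4]). Choose $x^0=(u^0,Wu^0)$, $z^1\in\mathbb R^m$, $\rho_1>0$, $\eta,\tau\in(0,1)$, $\gamma>1$ and $\Gamma>F(u^0)$. Write $s^k=Bx^k$. For $k=1,2,\dots$:

1. Find $x^k=(u^k,y^k)$ such that
$$R_{\rho_k}(x^k,z^k)\le\epsilon_k,\qquad L_{\rho_k}(x^k,z^k)\le\Gamma. \tag{8}$$
2. Set $z^{k+1}=z^k+\rho_ks^k$.
3. If $\|s^k\|\le\eta\|s^{k-1}\|$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max(\gamma\rho_k,\|z^{k+1}\|^{1+\tau})$.

The tolerances always follow one of two rules. The *absolute rule*, used in [4], takes any positive sequence $\epsilon_k\to0$. The *relative rule* fixes any $K>0$ and takes $\epsilon_k=K\|Bx^k\|$, evaluated at the point being tested.

### 2.2. The proximal alternating scheme

Let $\mathcal H_\theta$ be the hard thresholding operator, which sets to zero the entries of modulus at most $\theta$.

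**Algorithm 2** ([4], with the sign of $z^k$ dictated by (6)). Set $x^{k,0}=x^{k-1}$ if $L_{\rho_k}(x^{k-1},z^k)<\Gamma$. Otherwise set $x^{k,0}=x^0$, which we call a *restart*. While $x^{k,j}$ fails (8), perform the following *sweep*.

1. Find $u^{k,j+1}$ such that $\|e^{k,j}\|\le\delta_{k,j}$, where
$$e^{k,j}=\nabla f(u^{k,j+1})+W^\top\big(z^k+\rho_k(Wu^{k,j+1}-y^{k,j})\big)+\alpha_{k,j}(u^{k,j+1}-u^{k,j}). \tag{9}$$
2. With $\theta_{k,j}=\sqrt{2\lambda/(\beta+\rho_k+\mu_{k,j})}$, set
$$y^{k,j+1}=\mathcal H_{\theta_{k,j}}\left(\frac{\rho_kWu^{k,j+1}+z^k+\mu_{k,j}y^{k,j}}{\beta+\rho_k+\mu_{k,j}}\right). \tag{10}$$

If the loop stops after $J_k\ge0$ sweeps, return $x^k=x^{k,J_k}$.

The parameters are subject to fixed bounds $0<a\le b$. We take $\mu_{k,j}\in[a,b]$, and $\alpha_{k,j}\in[0,b]$ such that $f+\frac{\rho_k}2\|W\cdot\|^2+\frac{\alpha_{k,j}}2\|\cdot\|^2$ is $a$-strongly convex. This covers both choices of surrogate in [4]. Whenever algorithm 2 is used, we require

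$$\sum_j\delta_{k,j}^2\le a\big(\Gamma-L_{\rho_k}(x^{k,0},z^k)\big)\ \text{ for each }k,\qquad \sum_{k,j}\delta_{k,j}<\infty. \tag{11}$$

The first condition corresponds to that of [4, theorem 3.3]. Its right side is positive, since $L_\rho(x^0,z)=F(u^0)$ for all $\rho,z$. The second condition is additional. Both are under the user's control, and both hold for exact $u$-steps.

### 2.3. Assumptions for image smoothing and CT reconstruction

Let $\phi(u)=f(u)+\frac\beta2\|Wu\|^2$. The directions that the model cannot see form the subspace

$$V=\{v\in\ker W:\ f(u+tv)=f(u)\text{ for all }u\in\mathbb R^n,\ t\in\mathbb R\}.$$

Some of our results use one of the following conditions.

- **(H1)** For each $u$, the minimizers of $f$ over $u+\ker W$ exist and form a translate of $V$.
- **(H2)** The function $\phi$ is strongly convex on $V^\perp$.

Condition (H2) implies (H1), because $\phi-f$ is constant on $u+\ker W$. It holds if $f$ is strongly convex. It holds for every $f$ if $W$ is injective, in particular if $W$ is a tight frame.

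It also holds for $f(u)=\frac12\|Au-u_{\rm obs}\|^2$ with arbitrary $A$ and $W$, since then $V=\ker A\cap\ker W=\ker\nabla^2\phi$. Thus (H2) covers the setting of [4, theorem 3.6], as well as image smoothing and sparse view CT.

Let $\bar V=V\times\{0\}$ and $|x|_V=\operatorname{dist}(x,\bar V)$. Both $h$ and $B$ are invariant along $\bar V$. For each $\rho>0$, the form $\beta\|y\|^2+\rho\|Bx\|^2$ dominates a positive multiple of $\beta\|Wu\|^2+\|y\|^2$. Hence (H2) gives $c_\rho>0$ with

$$\langle\nabla h(x)-\nabla h(x'),x-x'\rangle+\rho\|B(x-x')\|^2\ge c_\rho|x-x'|_V^2. \tag{12}$$

## 3. Convergence analysis

We first record the estimates for one sweep. We then bound the multipliers, identify the support, and deduce convergence and rates. The letter $C$ and the symbol $O(\cdot)$ involve constants that may depend on the run, but not on $k$ or $j$. Put

$$d^{k,j}=(d_u^{k,j},d_y^{k,j})=x^{k,j+1}-x^{k,j}.$$

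The first lemma is a version of [4, lemmas 3.1 and 3.2].

**Lemma 3.1.** *Each sweep of algorithm 2 satisfies*

$$L_{\rho_k}(x^{k,j+1},z^k)\le L_{\rho_k}(x^{k,j},z^k)-\frac a4\|d^{k,j}\|^2+\frac1a\|e^{k,j}\|^2, \tag{13}$$

$$R_{\rho_k}(x^{k,j+1},z^k)\le(b+\rho_k\|W\|)\|d^{k,j}\|+\|e^{k,j}\|. \tag{14}$$

*All inner iterates satisfy $L_{\rho_k}(x^{k,j},z^k)\le\Gamma$. Under the absolute rule, every inner loop is finite.*

**Proof.** The function $L_{\rho_k}((\cdot,y^{k,j}),z^k)+\frac{\alpha_{k,j}}2\|\cdot-u^{k,j}\|^2$ is $a$-strongly convex and has gradient $e^{k,j}$ at $u^{k,j+1}$. Dropping indices, the $u$-step therefore lowers $L_{\rho_k}$ by at least

$$\tfrac a2\|d_u\|^2-\|e\|\|d_u\|\ge\tfrac a4\|d_u\|^2-\tfrac1a\|e\|^2.$$

The point (10) minimizes $L_{\rho_k}((u^{k,j+1},\cdot),z^k)+\frac\mu2\|\cdot-y^{k,j}\|^2$, so the $y$-step lowers $L_{\rho_k}$ by at least $\frac a2\|d_y\|^2$. This proves (13).

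At $x^{k,j+1}$, the vector in (7) has $u$-part $e-\alpha d_u-\rho_kW^\top d_y$. Its $y$-part is the restriction of $-\mu d_y$ to $\operatorname{supp}y^{k,j+1}$. This proves (14).

The bound by $\Gamma$ follows from (11) and (13). Since $L_{\rho_k}(\cdot,z^k)$ is bounded below, an infinite loop has $d^{k,j}\to0$ and hence $R_{\rho_k}(x^{k,j},z^k)\to0$. This is impossible under the absolute rule. □

Our first theorem does not depend on how (8) is achieved.

**Theorem 3.2.** *Let $\{(x^k,z^k)\}$ be an infinite sequence generated by algorithm 1 with either tolerance rule and any inner solver.*

(a) *The sequences $\{z^k\}$, $\{h(x^k)\}$ and $\{\rho_{k+1}s^k\}$ are bounded, and $\sum_k\|s^k\|<\infty$. In particular, $\epsilon_k\to0$, $\{y^k\}$ is bounded, and $\{u^k\}$ is bounded if $W$ is injective.*

(b) *Every accumulation point $u^*$ of $\{u^k\}$ belongs to a KKT pair $((u^*,Wu^*),z^*)$ and is a local minimizer of* (1).

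The proof needs a fact about projections. It is a form of Meshulam's theorem [13] (see also [14]), and the underlying bound on the length of trajectories is known as well [15]. We include a proof of the version we use.

**Lemma 3.3.** *For every finite family $\mathcal N$ of subspaces of $\mathbb R^m$ there is a constant $M$ with the following property. Let $Q_1,\dots,Q_t$ be orthogonal projections onto members of $\mathcal N$, and let $w^i=Q_iw^{i-1}+v^i$ with $Q_iv^i=0$. Then*

$$\|w^t\|\le\|w^0\|+M\max_i\|v^i\|.$$

**Proof.** We first show, by induction on $|\mathcal N|$, that every trajectory $\zeta_i=Q_i\zeta_{i-1}$ satisfies

$$\sum_{i=1}^t\|\zeta_i-\zeta_{i-1}\|\le M\big(\|\zeta_0\|^2-\|\zeta_t\|^2\big)^{1/2}. \tag{15}$$

The empty family is trivial. Suppose that $M'$ works for all proper subfamilies, and let $N=\bigcap\mathcal N$. Subtracting the $N$-component of $\zeta_0$ changes neither side of (15), so we may assume that the trajectory lies in $N^\perp$. On $N^\perp$, equivalence of norms gives $\|\zeta\|\le\chi\max_{N'\in\mathcal N}\operatorname{dist}(\zeta,N')$ for some $\chi$.

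Cut the trajectory into consecutive shortest blocks that use every member of $\mathcal N$, followed by a remainder that does not. Consider a block from $\zeta$ to $\zeta'$ whose steps have total length $l$. It meets every member of $\mathcal N$, so $\|\zeta\|\le\chi l$. Apply the induction hypothesis to all its steps but the last, and the Pythagorean theorem to the last. This gives

$$l^2\le(M'+1)^2(\|\zeta\|^2-\|\zeta'\|^2)\le2\chi(M'+1)^2\,l\,(\|\zeta\|-\|\zeta'\|).$$

Hence $l\le2\chi(M'+1)^2(\|\zeta\|-\|\zeta'\|)$. Sum over the blocks, use $\|\zeta_0\|-\|\zeta_t\|\le(\|\zeta_0\|^2-\|\zeta_t\|^2)^{1/2}$, and apply the induction hypothesis to the remainder. We obtain (15) with $M=2\chi(M'+1)^2+M'$.

Now let $\zeta$ be a unit vector. Since $v^i=(I-Q_i)v^i$,

$$\langle w^t,\zeta\rangle=\langle Q_t\cdots Q_1w^0,\zeta\rangle+\sum_{i=1}^t\langle v^i,(I-Q_i)Q_{i+1}\cdots Q_t\zeta\rangle.$$

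Up to sign, the vectors $(I-Q_i)Q_{i+1}\cdots Q_t\zeta$ are the steps of a trajectory starting at $\zeta$. By (15) their norms sum to at most $M$. □

**Proof of theorem 3.2.** (a) From (6) and (8),

$$h(x^k)\le\Gamma+\|z^k\|^2/(2\rho_k). \tag{16}$$

If $\{\rho_k\}$ is bounded, it is eventually constant. Then $\|s^k\|\le\eta\|s^{k-1}\|$ for large $k$, so $\sum\|s^k\|<\infty$ and $\{z^k\}$ converges.

Suppose that $\rho_k\to\infty$, and let $S_k=\operatorname{supp}y^k$. By (4), $P_{S_k}s^k=0$. Hence

$$z^{k+1}=P_{S_k}z^k+v^k,\qquad v^k=(I-P_{S_k})z^{k+1}. \tag{17}$$

The first condition in (8) reads

$$\|\Pi_{S_k}(\nabla h(x^k)+B^\top z^{k+1})\|\le\epsilon_k. \tag{18}$$

Under either rule, $\epsilon_k\le C(1+\|z^{k+1}-z^k\|/\rho_k)$. Combining (3), (4), (16) and (18), we get

$$\|v^k\|\le\kappa(\|\nabla h(x^k)\|+\epsilon_k)\le C_0+C_0\rho_k^{-1/2}\max(\|z^k\|,\|z^{k+1}\|)$$

for some constant $C_0$. Let $M$ be the constant of lemma 3.3 for the family $\{N_S\}$. Choose $k_0$ with $MC_0\rho_{k_0}^{-1/2}\le\frac12$, and put $Z_t=\max_{k_0\le k\le t}\|z^k\|$. Applying the lemma to (17) gives

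$$Z_t\le\|z^{k_0}\|+MC_0+\tfrac12Z_t.$$

Thus $Z=\sup_k\|z^k\|$ is finite, and $\|s^k\|\le2Z/\rho_k$.

Consider a maximal interval $k_1\le k\le k_2$ on which $\rho_k$ has a constant value $\rho$. We have $\|s^k\|\le\eta\|s^{k-1}\|$ for $k_1<k<k_2$, so

$$\sum_{k=k_1}^{k_2}\|s^k\|\le\frac{2Z}\rho\Big(\frac1{1-\eta}+1\Big).$$

Successive values of $\rho$ grow at least by the factor $\gamma$. Therefore $\sum\|s^k\|<\infty$.

In both cases $Z=\sup_k\|z^k\|<\infty$, so (16) bounds $h(x^k)$. Moreover $\rho_{k+1}/\rho_k\le\max(\gamma,Z^{1+\tau}/\rho_1)$, which bounds $\rho_{k+1}s^k$. The remaining claims follow from $h(x^k)\ge\frac\beta2\|y^k\|^2$ and $Wu^k=y^k+s^k$.

(b) Take a subsequence along which $u^k\to u^*$, $z^{k+1}\to z^*$, and $\operatorname{supp}y^k$ is a fixed set $S$. Along it $x^k\to x^*=(u^*,Wu^*)\in X_S$, and (18) gives (5).

Every KKT pair yields a local minimizer, by the following argument from [16]. By (5) and convexity, $u^*$ minimizes $\phi$ over $\{u:\operatorname{supp}Wu\subseteq\operatorname{supp}Wu^*\}$. For $u$ near $u^*$ we have $\operatorname{supp}Wu\supseteq\operatorname{supp}Wu^*$ and $\phi(u)\ge\phi(u^*)-\lambda$. If the supports agree, then $\phi(u)\ge\phi(u^*)$. Otherwise $\|Wu\|_0\ge\|Wu^*\|_0+1$. In both cases $F(u)\ge F(u^*)$. □

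We turn to the support. For a threshold bounded away from zero, its stabilization is a familiar property of hard thresholding [3, 17]. When $\rho_k\to\infty$, the threshold in (10) tends to zero and a different argument is needed.

**Theorem 3.4.** *Let $\{(x^k,z^k)\}$ be an infinite sequence generated by algorithms 1 and 2, with either tolerance rule and with* (11). *Then only finitely many restarts occur. Moreover, there is a set $S$ such that $\operatorname{supp}y^{k,j}=S$ for all large $k$ and all $0\le j\le J_k$.*

**Proof.** *Step 1: restarts.* Put $\omega_k=\rho_{k+1}\|s^k\|^2+a^{-1}\sum_j\delta_{k,j}^2$. By theorem 3.2 and (11), $\sum\omega_k<\infty$. Updating the multiplier and the penalty raises the augmented Lagrangian by $\frac12(\rho_k+\rho_{k+1})\|s^k\|^2$. Hence (13) gives

$$L_{\rho_{k+1}}(x^k,z^{k+1})\le L_{\rho_k}(x^{k,0},z^k)+\omega_k-\frac a4\sum_{j<J_k}\|d^{k,j}\|^2. \tag{19}$$

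Suppose that a restart occurs at an index $k$ with $\sum_{i\ge k}\omega_i<\Gamma-F(u^0)$. Then $L_{\rho_k}(x^{k,0},z^k)=F(u^0)$, and induction with (19) shows that no later restart occurs. So there are finitely many restarts.

After the last restart, (19) telescopes. Its left side is bounded below because $\{z^k\}$ is bounded. Therefore

$$\sum_{k,j}\|d^{k,j}\|^2<\infty. \tag{20}$$

*Step 2: bounded penalty.* In this case $\theta=\inf\theta_{k,j}>0$. After the last restart, each sweep begins where the previous one ended. All nonzero entries produced by (10) exceed $\theta$ in modulus, so two consecutive outputs with different supports are at distance at least $\theta$. By (20), this happens only finitely often.

*Step 3: a recursion when $\rho_k\to\infty$.* Fix $k$ beyond the last restart and write

$$\rho=\rho_k,\quad r_j=Bx^{k,j},\quad r_j'=Wu^{k,j+1}-y^{k,j},\quad I_j=\operatorname{supp}y^{k,j},\quad p_j=|I_j|.$$

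Since $L_\rho(x^{k,j},z^k)\le\Gamma$ and $\{z^k\}$ is bounded, (3) and (6) give

$$y^{k,j}=O(1),\qquad\nabla f(u^{k,j})=O(1),\qquad r_j=O(\rho^{-1/2}). \tag{21}$$

Also $d^{k,j}=O(1)$ by (20). On the support, the residual is smaller:

$$(r_j)_{I_j}=O(\rho^{-1}). \tag{22}$$

For $j=0$ this follows from $r_0=s^{k-1}$ and theorem 3.2(a). For later iterates it holds because (10) gives $\rho r_{j+1}=\beta y^{k,j+1}-z^k+\mu_{k,j}d_y^{k,j}$ on $I_{j+1}$.

Let $P=P_\emptyset$ be the projection onto $\ker W^\top$. We have $P_{I_j}r_j=0$, so (4) and (22) yield

$$\|r_j\|^2\le\kappa^2\|W\|^2\|r_j-Pr_j\|^2+O(\rho^{-2}).$$

With $c=(1+\kappa^2\|W\|^2)^{-1}\in(0,1]$, it follows that $\|Pr_j\|^2\le(1-c)\|r_j\|^2+O(\rho^{-2})$.

Next, (9) and (21) give $W^\top r_j'=O(\rho^{-1})$, so $r_j'-Pr_j'=O(\rho^{-1})$ by (4). Also $Pr_j'=Pr_j$, because $r_j'-r_j$ lies in the range of $W$. Consequently

$$\|r_j'\|^2\le(1-c)\|r_j\|^2+O(\rho^{-2}). \tag{23}$$

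The $y$-step does not increase $L_\rho$, which means that

$$\lambda p_{j+1}+\frac\rho2\|r_{j+1}\|^2\le\lambda p_j+\frac\rho2\|r_j'\|^2+\Big\langle z^k-\frac\beta2(y^{k,j}+y^{k,j+1}),\,d_y^{k,j}\Big\rangle.$$

The last term is $O(\rho^{-1/2})$, by (21), (23) and the identity $d_y^{k,j}=r_j'-r_{j+1}$. Define

$$\Phi_j=p_j+\frac\rho{2\lambda}\|r_j\|^2.$$

Using (23) and $r_0=O(\rho^{-1})$, we find $\nu_k=C\rho_k^{-1/2}$ such that

$$\Phi_0\le p_0+\nu_k,\qquad\Phi_{j+1}\le(1-c)\Phi_j+c\,p_j+\nu_k\quad(0\le j<J_k). \tag{24}$$

*Step 4: integrality.* Let $k$ be so large that $\nu_k<c^2$. We claim that

$$\Phi_j\le p_0+\nu_k/c\quad\text{and}\quad p_j\le p_0\qquad(0\le j\le J_k). \tag{25}$$

The first inequality implies the second, since $p_j\le\Phi_j$, $p_j$ is an integer, and $\nu_k/c<1$. By (24), the first holds at $j=0$, and the two inequalities at $j$ imply the first at $j+1$. This proves (25).

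In particular $\|y^k\|_0\le\|y^{k-1}\|_0$ for all large $k$. So this integer is eventually constant, and we may assume $p_{J_k}=p_0$.

If $p_j\le p_0-1$ for some $j<J_k$, then (24) and (25) give

$$p_{j+1}\le\Phi_{j+1}\le p_0+\nu_k/c-c<p_0.$$

By induction $p_{J_k}<p_0$, a contradiction. Hence $p_j=p_0$ for all $j$, and (25) gives $\rho\|r_j\|^2\le2\lambda\nu_k/c$. Together with (23), this yields

$$\|d_y^{k,j}\|\le\|r_j'\|+\|r_{j+1}\|=O(\rho_k^{-3/4}).$$

An index can enter the support only if $\|d_y^{k,j}\|>\theta_{k,j}\ge\sqrt{2\lambda/(\beta+\rho_k+b)}$. For large $k$ this is impossible. Since $p_j$ is constant, no index leaves the support either. Finally $y^{k+1,0}=y^{k,J_k}$, so the support is the same in all late loops. □

We can now prove the main result.

**Theorem 3.5.** *Let $\{(x^k,z^k)\}$ be as in theorem 3.4.*

(a) *If* (H1) *holds, the whole sequence converges to a KKT pair $(x^*,z^*)$, and $u^*$ is a local minimizer of* (1).

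(b) *If* (H1) *holds, or merely $\{u^k\}$ is bounded, then $(y^k,z^k)$ converges to some $(y^*,z^*)$. With $\sigma=1/(\kappa^2\ell)$, for all large $k$,*

$$\|z^{k+1}-z^*\|^2\le\frac{\|z^k-z^*\|^2}{1+\sigma\rho_k}+C\epsilon_k,\qquad\|y^k-y^*\|^2\le C\big(\|z^k-z^*\|^2+\epsilon_k\big). \tag{26}$$

*In particular, if $\epsilon_k$ decays geometrically, then $z^k$, $y^k$ and $Wu^k$ converge R-linearly, and so does $u^k$ when $W$ is injective.*

**Proof.** Assume first that $\{u^k\}$ is bounded. Once the support $S$ is fixed, the iteration is a method of multipliers for a convex problem, and we follow the classical pattern of [18].

Let $(x^*,z^*)$ be an accumulation point of $(x^k,z^{k+1})$. By (18) it satisfies (5) with this $S$. Put

$$w^k=z^k-z^*,\qquad g^k=\nabla h(x^k)-\nabla h(x^*),\qquad D_k=\langle g^k,x^k-x^*\rangle.$$

By (4), $P_Sz^k$ is eventually constant, so $P_Sw^k=0$ for large $k$. The vector $\xi^k=\Pi_S(g^k+B^\top w^{k+1})$ has norm at most $\epsilon_k$. Using (4) and $x^k-x^*\in X_S$, we obtain

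$$\|w^{k+1}\|\le\kappa(\|g^k\|+\epsilon_k),\qquad D_k+\langle w^{k+1},s^k\rangle=\langle\xi^k,x^k-x^*\rangle. \tag{27}$$

Since $\rho_ks^k=w^{k+1}-w^k$, we have $2\rho_k\langle w^{k+1},s^k\rangle\ge\|w^{k+1}\|^2-\|w^k\|^2$. The equality in (27) thus gives

$$2D_k+\rho_k^{-1}\|w^{k+1}\|^2\le\rho_k^{-1}\|w^k\|^2+C\epsilon_k.$$

The inequality in (27) and (3) give $\sigma\|w^{k+1}\|^2\le2D_k+C\epsilon_k$. Convexity of $f$ gives $\beta\|y^k-y^*\|^2\le D_k$. These three estimates imply (26).

As $\rho_k\ge\rho_1$ and $\epsilon_k\to0$, the convergence and the rates of $y^k$ and $z^k$ follow. For $Wu^k$, use $Wu^k=y^k+(z^{k+1}-z^k)/\rho_k$.

It remains to show that under (H1) the sequence $\{u^k\}$ is bounded and convergent. Let $\pi$ be the orthogonal projection onto $V$. If $V\neq\{0\}$, the strong convexity required of the $u$-step forces $\alpha_{k,j}\ge a$. Both $\nabla f$ and the range of $W^\top$ are orthogonal to $V$, so (9) gives $\|\pi d_u^{k,j}\|\le\delta_{k,j}/a$. By (11) and the finiteness of restarts, $\pi u^k$ converges.

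The sublevel sets of $\phi$ in $V^\perp$ are bounded. Otherwise there is a nonzero $v\in V^\perp$ along which $\phi$ is nonincreasing from every point [19, section 8]. Since $f\ge0$, this forces $Wv=0$. If $\bar u$ minimizes $f$ over $\ker W$, then so does $\bar u+v$, and (H1) gives $v\in V$, a contradiction. By theorem 3.2, $\phi(u^k-\pi u^k)=\phi(u^k)$ is bounded. Hence $\{u^k\}$ is bounded, and the first part of the proof applies.

Every accumulation point $\hat u$ of $\{u^k\}$ now satisfies $W\hat u=y^*$ and $\nabla f(\hat u)=-W^\top z^*$. So it minimizes $f$ over $\{u:Wu=y^*\}$. By (H1), any two accumulation points differ by an element of $V$. They have the same image under $\pi$, so they coincide. Theorem 3.2(b) completes the proof. □

The rate in (26) counts outer iterations only, and these may become expensive if $\rho_k\to\infty$. For smooth problems, tolerances tied to the constraint violation are a known way to bound the penalty [20, 21]. Theorem 3.4 allows us to use that idea here.

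Count each sweep and each multiplier update as one *step*, and let $(\hat x_T,\hat z_T)$ be the current point after $T$ steps. This is defined even if an inner loop never stops, which the relative rule permits.

**Theorem 3.6.** *Assume* (H2). *Run algorithms 1 and 2 with* (11) *and the relative rule, for any $K>0$. Suppose that the $u$-steps also satisfy*

$$\|e^{k,j}\|\le\tfrac a4\|d_u^{k,j}\|, \tag{28}$$

*as exact steps do. Then the penalty is increased only finitely often. Moreover, there are a KKT pair $(x^*,z^*)$ and constants $C>0$, $q\in(0,1)$ such that $u^*$ is a local minimizer of* (1) *and*

$$\|\hat x_T-x^*\|+\|\hat z_T-z^*\|\le Cq^T\qquad\text{for all }T.$$

**Proof.** *Step 1: sweeps on a fixed support.* Suppose that $\rho_k=\rho$ and that the iterates of loop $k$ have support $S$ for $j\ge j_0$. Let $\psi$ be the restriction of $h+\langle z^k,B\cdot\rangle+\frac\rho2\|B\cdot\|^2$ to $X_S$. Put

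$$R_j=R_\rho(x^{k,j},z^k)=\|\nabla\psi(x^{k,j})\|,\qquad\Delta_j=\psi(x^{k,j})-\min\psi.$$

The function $\psi$ has a Lipschitz gradient and is invariant along $\bar V$. By (12) it is strongly convex on the orthogonal complement of $\bar V$ in $X_S$. Hence $C^{-1}R_j^2\le\Delta_j\le CR_j^2$. From (13), (14) and (28),

$$\Delta_j-\Delta_{j+1}\ge\tfrac a8\|d^{k,j}\|^2\ge C^{-1}R_{j+1}^2.$$

So $\Delta_j$ decreases geometrically, and

$$R_j\le Cq_1^{\,j-j_0}R_{j_0},\qquad\|d^{k,j}\|\le Cq_1^{\,j-j_0}R_{j_0}. \tag{29}$$

In this step $C$ and $q_1\in(0,1)$ depend on $\rho$, but not on $z^k$.

*Step 2: an infinite inner loop.* If loop $k$ does not stop, then $d^{k,j}\to0$ by (13). The support is eventually constant, as in step 2 of the proof of theorem 3.4. By (29), $x^{k,j}$ converges R-linearly to some $x^*$. The test (8) always fails, so $K\|Bx^{k,j}\|<R_j\to0$. Thus $(x^*,z^k)$ is a KKT pair, and $u^*$ is a local minimizer as in the proof of theorem 3.2(b). This proves the theorem in this case. From now on all loops are finite.

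*Step 3: the penalty is bounded.* Theorem 3.5 applies, and we use the notation of its proof. Let $t_k=|x^k-x^*|_V$. Invariance along $\bar V$ gives $\|g^k\|\le\ell t_k$ and $\xi^k\perp\bar V$. By (12) with $\rho=1$ and (27), for large $k$,

$$c_1t_k^2\le\epsilon_kt_k+\|w^{k+1}\|\|s^k\|+\|s^k\|^2,\qquad\|w^{k+1}\|\le\kappa(\ell t_k+\epsilon_k).$$

Substituting $\epsilon_k=K\|s^k\|$ gives $t_k^2\le C(t_k\|s^k\|+\|s^k\|^2)$. Hence $t_k\le C\|s^k\|$, and $\|w^{k+1}\|\le C_1\|s^k\|$ for some $C_1>0$. Therefore

$$\rho_k\|s^k\|=\|w^{k+1}-w^k\|\le C_1(\|s^k\|+\|s^{k-1}\|).$$

If $k$ is large and $\rho_k\ge C_1(1+1/\eta)$, then $\|s^k\|\le\eta\|s^{k-1}\|$, and the penalty is not increased. So $\rho_k$ eventually equals a constant $\rho$, and $\|s^k\|\le\eta\|s^{k-1}\|$ for all large $k$.

*Step 4: counting all steps.* For large $k$, theorem 3.4 allows us to use (29) with $j_0=0$. Since $x^{k,0}=x^{k-1}$, (7) and (18) give $R_0\le(K+\rho\|B\|)\|s^{k-1}\|$. If $J_k\ge1$, the test failed at $j=J_k-1$, so

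$$\|s^k\|\le K^{-1}R_{J_k-1}+\|B\|\|d^{k,J_k-1}\|\le C_2q_1^{J_k}\|s^{k-1}\|$$

for some constant $C_2$. Choose $q\in(\max(\eta,q_1),1)$ such that $\min(\eta,C_2q_1^J)\le q^{J+1}$ for all $J\ge1$. This is possible because $C_2q_1^J\le q_1^{(J+1)/2}$ for all but finitely many $J$. Then

$$\|s^k\|\le q^{J_k+1}\|s^{k-1}\|$$

for all large $k$, including those with $J_k=0$. With $T_k=\sum_{i\le k}(J_i+1)$, we obtain $\|s^k\|\le Cq^{T_k}$.

For $j<J_k$, step number $T_{k-1}+j+1$ is a sweep, and by (29) its length is at most $Cq^{T_{k-1}+j}$. Step number $T_k$ is a multiplier update of length $\rho\|s^k\|\le Cq^{T_k}$. Thus step $T$ has length at most $Cq^T$, and summing the tail proves the estimate. □

## 4. Examples

The following examples show why the theorems have different hypotheses.

### 4.1. The inner solver matters

Let $m=n=1$ and $W=1$, and let $f$ be the Huber function with $f'(u)=\beta\max(-1,\min(1,u-2))$. Both $x=(0,0)$ and $x=(1,1)$ form KKT pairs with $z=\beta$. Take $z^1=\beta$ and $\Gamma$ large. The sequence that alternates between these two points satisfies (8) with zero residual. Hence the stopping test alone does not imply convergence, even under (H2).

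### 4.2. Condition (H1) cannot simply be omitted

Let $f(u_1,u_2)=\log(1+e^{u_1})$ and $W=(0\ \ 1)$. This $f$ satisfies the standing assumptions, but (1) has no local minimizer. By theorem 3.2, every infinite run has bounded multipliers, while $\|u^k\|\to\infty$.

### 4.3. The penalty can diverge under the absolute rule

Let $m=n=1$, $W=1$, $f(u)=\frac12(u-1)^2$, $\lambda=1$, $u^0=z^1=0$, $\rho_1=2$ and $\eta=\frac12$. Use exact $u$-steps with $\alpha_{k,j}=0$.

If $y=0$ and $0<|1-z^k|\le1$, one sweep gives $u=(1-z^k)/(1+\rho_k)$, $y=0$ and zero residual. With a small enough $\epsilon_k\le1/k$, this point is the one returned, and $1-z^{k+1}=s^k=u$. Along consecutive iterations of this kind, $s^k=s^{k-1}/(1+\rho_k)\ne0$, and the penalty stays fixed. At the warm start, the residual $\rho_k|s^{k-1}|$ tends to zero and the augmented Lagrangian tends to $f(0)<\Gamma$.

Given $i\ge1$, wait until this residual is below $1/i$ and no restart occurs, and then set $\epsilon_k$ equal to it. No sweep is made, so $s^k=s^{k-1}\neq0$ and the penalty increases. Moreover, $1-z^{k+1}=(1-\rho_k)s^{k-1}$ is again nonzero and at most $1$ in modulus. Repeating this for $i=1,2,\dots$ gives $\epsilon_k\to0$ and $\rho_k\to\infty$. So the divergent case of theorem 3.4 does occur, and the penalty bound of theorem 3.6 fails for general absolute tolerances.

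## 5. Conclusion

For a convex, lower bounded fidelity with Lipschitz gradient, the method of [4] has bounded multipliers for every transform. With the proximal alternating solver and summable inner errors, it identifies a support in finitely many steps, and under (H1) it converges to a local minimizer. Under (H2), which covers the smoothing and CT models, relative stopping tests give a linear rate in the total number of steps. The results concern local minimizers only. We have not bounded the number of steps before the support is identified, and the rate constants depend on the problem and on the run.
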